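# The energy needed to steer a log-concave flow model is a majorizing-measure integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much control energy a terminal constraint costs a Flow Matching model, in terms of the data distribution alone. For every log-concave data distribution $\mu$ on $\mathbb R^d$, the least energy that sends all samples to a point $x$ equals, up to universal factors, the Fernique–Talagrand integral $\int_0^\infty\sqrt{\log(1/\mu(B(x,r)))}\,dr$. For a general terminal law we bound the energy above and below by a rate–distortion integral, and show that both bounds are sharp up to universal factors. The upper bound does not need log-concavity. The constants are independent of the dimension, the condition number and the Lipschitz constants of the flow. The lower bound converts a deterministic control into an entropy estimate by adding noise that is used only in the proof. We apply the results to optimal values, linear constraints and arbitrary guidance schemes.

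**Keywords:** Optimal control · Flow Matching · Majorizing measures · Log-concave measures · Relative entropy

## 1 Introduction

A pre-trained flow-based model can be made to satisfy a new constraint by perturbing its velocity field during sampling. Let $Y\sim\mu$ be the data, let $Z$ be an independent standard Gaussian vector, and let
$$b(x,t)=\mathbb E[\,Y-Z\mid (1-t)Z+tY=x\,]$$
be the Flow Matching field. Gao, Li and Li [9] study the problem
$$\mathcal J=\inf_a\mathbb E\Big[H(X_1)+\int_0^1\frac{\lambda_t}2|a_t|^2dt\Big],\qquad \dot X_t=b(X_t,t)+a_t,\quad X_0=Z. \tag{1}$$
Their analysis rests on the least energy needed to reach a terminal law $\nu$. We write $\mathcal E(\nu)$ for this energy when $\lambda_t\equiv1$. If the Jacobians of the reference flow have singular values in $[c_-,c_+]$, they prove
$$\frac{c_-^2}{2c_+^2}W_2^2(\mu,\nu)\le\mathcal E(\nu)\le\frac{c_+^2}{2c_-^2}W_2^2(\mu,\nu). \tag{2}$$

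This estimate leaves the size of $\mathcal E(\nu)$ open in basic cases. Bounded support forces $c_-=0$, and exponential tails force $c_+=\infty$. Even for Gaussian data, the two sides differ by at least the square of the condition number of the covariance. We therefore ask: *which property of the data does the control energy measure?* We address this question through three goals.

**The first goal is to find the cost of a single output.** Define
$$\Gamma(x)=\int_0^\infty\sqrt{\log\frac1{\mu(B(x,r))}}\,dr .$$
This is the integral in the majorizing measure theorem for Gaussian processes [18]. We prove that $\mathcal E(\delta_x)\asymp\Gamma(x)$ for every log-concave $\mu$ and every $x$, with universal constants.

**The second goal is to replace (2) for general terminal laws.** Define
$$R_\nu(r)=\inf\{\mathrm{KL}(\nu'\|\mu):W_2(\nu',\nu)\le r\},\qquad \mathcal R(\nu)=\int_0^\infty\sqrt{2R_\nu(r)}\,dr,$$
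and let $w=\operatorname{tr}\Sigma^{1/2}$, where $\Sigma$ is the covariance of $\mu$. For log-concave $\mu$ we prove
$$c\,\frac{\mathcal R(\nu)^2}{\mathcal R(\nu)+w}\le\mathcal E(\nu)\le\mathcal R(\nu).$$
The bounds match when $\mathcal R(\nu)\gtrsim w$. Below that level, each is attained up to a universal factor.

**The third goal is to apply these estimates to (1).** For a constant weight $\lambda$ and any penalty $H\ge0$, we obtain $\mathcal J+\lambda w\asymp\inf_x\{H(x)+\lambda\Gamma(x)\}$. The additive term can be removed for linear constraints of sufficiently large codimension.

### 1.1 Related work

On the control side, the closest result is (2). Other bounds relating guidance cost to the change in the output, such as [14, 20], use Grönwall's inequality and depend on Lipschitz constants. Dimension-free Lipschitz bounds for the flow are known for certain perturbations of strongly log-concave measures [17], and [7] compares the flows of two targets through relative entropy. Exact Gaussian solutions appear in [9, 12], and formula (10) below is a direct extension of them. Chen et al. [6] add stochastic corrector steps to an ODE sampler to gain regularity. Our lower bound also adds noise, but leaves the sampler unchanged.

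On the probabilistic side, Liu [16] expressed the majorizing measure theorem through a rate–distortion integral. Zadik [21] then proved the theorem using the integrated mean-square error of a Gaussian channel. We borrow two ideas from this line of work. Lemma 1 is a version of a calculus lemma in [16]. The first step of Lemma 4 is chaining of mutual information, as in [2, 16]. Neither [16] nor [21] considers controlled dynamics.

The posterior measures we use are those of Eldan's stochastic localization [8]. Our main external input is the slicing theorem of Klartag and Lehec [13]. A comparison of covariance determinants through relative entropy, related to Lemma 2, appears in [10]. The upper bound is a short consequence of Verdú's mismatched estimation formula [19]. The main contribution is the lower bound, which must hold for every control.

### 1.2 Organization

Section 2 fixes the setting and lists the results we quote. Section 3 states and proves the energy estimates. Section 4 gives the applications.

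## 2 Background and preliminaries

### 2.1 Notations

We write $\gamma$ for the standard Gaussian measure and $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment. Throughout, $\mu,\nu\in\mathcal P_2$. Differential entropy is $h$, mutual information is $I(\cdot\,;\cdot)$, and $\operatorname{Var}q=\operatorname{tr}\operatorname{Cov}q$. The letters $c,C$ denote positive universal constants, and $\lesssim,\asymp$ hide only such constants.

Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $\Sigma$. We set
$$N(s)=\sum_i\min(1,s^2\sigma_i^2),\qquad\text{so that}\qquad\int_0^\infty\frac{N(s)}{s^2}ds=2w. \tag{3}$$

### 2.2 Controlled Flow Matching in signal-to-noise coordinates

**Definition 1 (Controlled paths and minimal energy).** A controlled path is a random continuous curve $(X_t)_{t\in[0,1]}$, locally absolutely continuous on $[0,1)$, with $X_0\sim\gamma$. Its control is $a_t=\dot X_t-b(X_t,t)$. We set
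$$\mathcal E[X]=\frac12\mathbb E\int_0^1|a_t|^2dt,\qquad\mathcal E(\nu)=\inf\{\mathcal E[X]:X_1\sim\nu\}.$$

Controls may be unbounded and may use auxiliary randomness. Our lower bounds therefore also cover the bounded controls of [9]. For a schedule $\underline\lambda\le\lambda_t\le\overline\lambda$, the minimal weighted energy lies between $\underline\lambda\mathcal E(\nu)$ and $\overline\lambda\mathcal E(\nu)$. Replacing $Y$ by $Y-\mathbb EY$ and $X_t$ by $X_t-t\mathbb EY$ preserves the control, so we assume $\mathbb EY=0$.

For $s\ge0$ and $u\in\mathbb R^d$, the law of $Y$ given $Z+sY=u$ is
$$\mu_{s,u}(dy)\propto e^{-|u-sy|^2/2}\mu(dy).$$
Let $m_s(u)$ be its mean. With $s=t/(1-t)$ we have $b(x,t)=\big(m_s(\tfrac x{1-t})-x\big)/(1-t)$. The substitutions $U_s=X_t/(1-t)$ and $v_s=(1-t)a_t$ give
$$\dot U_s=m_s(U_s)+v_s,\qquad U_0=X_0,\qquad\lim_{s\to\infty}\frac{U_s}s=X_1,\qquad\int_0^\infty|v_s|^2ds=\int_0^1|a_t|^2dt. \tag{4}$$

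### 2.3 Log-concave measures

**Assumption 1 (Log-concave data).** The measure $\mu$ has a log-concave density on $\mathbb R^d$.

A measure $q$ is $\alpha$-strongly log-concave if its density is $e^{-\alpha|y|^2/2}$ times a log-concave function. The Brascamp–Lieb and Talagrand inequalities [3] then give
$$\operatorname{Cov}q\preceq\alpha^{-1}\mathrm{Id},\qquad W_2^2(\rho,q)\le2\alpha^{-1}\mathrm{KL}(\rho\|q)\quad\text{for all }\rho. \tag{5}$$
Under Assumption 1, $\mu_{s,u}$ is $s^2$-strongly log-concave.

Log-concave measures have log-concave marginals and an exponential moment. Borell's lemma shows that if $\mu(B(x,r))=3/4$, then $\mu(B(x,tr)^c)\le3^{-(t+1)/2}$ for $t\ge1$. See [4] for these facts.

We use the slicing theorem [13] in its standard equivalent form for densities. There is a universal $C_0\ge1$ such that every log-concave density $f$ on $\mathbb R^k$ satisfies
$$\|f\|_\infty\le C_0^k(\det\operatorname{Cov}f)^{-1/2}. \tag{6}$$
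We also use the elementary bounds $-\log\|f\|_\infty\le h(f)\le\frac12\log\det(2\pi e\operatorname{Cov}f)$.

### 2.4 Gaussian channels and diffusions

Let $\xi\sim\nu$ be independent of $Z$, and put $m^\nu_s(u)=\mathbb E[\xi\mid Z+s\xi=u]$ and $\mathrm{mmse}(s)=\mathbb E|\xi-m_s^\nu(Z+s\xi)|^2$. The I-MMSE formula [11] and its mismatched version [19] read
$$i(s):=I(\xi;Z+s\xi)=\int_0^sr\,\mathrm{mmse}(r)\,dr, \tag{7}$$
$$D(s):=\mathrm{KL}\big(\mathrm{Law}(Z+s\xi)\,\|\,\mathrm{Law}(Z+sY)\big)=\int_0^sr\,\mathbb E\big|(m_r^\nu-m_r)(Z+r\xi)\big|^2dr. \tag{8}$$

We need two facts about a Brownian motion $B$.

- *Föllmer's inequality* [15, Proposition 1]. For an adapted drift $\beta$, the law of $B+\int_0^\cdot\beta$ has relative entropy at most $\frac12\mathbb E\int|\beta|^2$ with respect to the law of $B$.
- *The mimicking theorem* [5, Corollary 3.7]. Let $dW_s=\beta_sds+\kappa(s)dB_s$, where $\mathbb E|\beta_s|$ and the deterministic function $\kappa^2$ are locally integrable. Then the equation with drift $\mathbb E[\beta_s\mid W_s=\cdot\,]$ and the same noise coefficient has a weak solution with the one-time marginals of $W$.

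## 3 An entropic description of the control energy

This section contains four results: (i) an upper bound for arbitrary data, (ii) a lower bound for log-concave data, (iii) the majorizing-measure formula, and (iv) examples showing sharpness. We state them first and prove them in the subsections that follow.

**Theorem 1 (Entropic upper bound).** *For all $\mu,\nu\in\mathcal P_2$,*
$$\mathcal E(\nu)\le\mathcal R(\nu).$$
*The bound holds for a path that follows the Flow Matching field of $\nu$. For $\nu=\delta_x$, this path is the segment $(1-t)Z+tx$.*

An optimal control may do better by acting where the reference flow amplifies perturbations. The next theorem limits the possible gain.

**Theorem 2 (Entropic lower bound).** *Under Assumption 1, every $\nu\in\mathcal P_2$ satisfies*
$$\mathcal R(\nu)\le C\Big(\mathcal E(\nu)+\sqrt{w\,\mathcal E(\nu)}\Big). \tag{9}$$
*Equivalently, $\mathcal E(\nu)\ge c\,\mathcal R(\nu)^2/(\mathcal R(\nu)+w)$, and $\mathcal E(\nu)=\infty$ if $\mathcal R(\nu)=\infty$.*

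Point masses always lie in the regime where the two bounds agree.

**Theorem 3 (The majorizing-measure formula).** *Under Assumption 1, the following hold.*

1. *Points: $\mathcal E(\delta_x)\asymp\Gamma(x)$ for every $x\in\mathbb R^d$. The segment to $x$ has energy at most $\sqrt2\,\Gamma(x)$.*
2. *General laws: $\mathcal E(\nu)+w\asymp\int\Gamma\,d\nu$ for every $\nu\in\mathcal P_2$.*
3. *Cheapest and typical points: $\inf_x\mathcal E(\delta_x)\asymp\int\Gamma\,d\mu\asymp w$.*

The gap between Theorems 1 and 2 at low energy is already present for Gaussian data.

**Proposition 1 (The Gaussian model and sharpness).** *If $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, then*
$$\mathcal E(\nu)=\frac1\pi\inf\mathbb E\big\langle\xi-Y,\Sigma^{-1/2}(\xi-Y)\big\rangle, \tag{10}$$
*where the infimum is over couplings of $\xi\sim\nu$ and $Y\sim\mu$. For $\mu=\gamma$ and every $\varepsilon\in(0,1]$, there are laws $\nu_1,\nu_2$ with*
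$$\mathcal R(\nu_1)\asymp\mathcal R(\nu_2)\asymp\varepsilon d,\qquad\mathcal E(\nu_1)\asymp\varepsilon d,\qquad\mathcal E(\nu_2)\asymp\varepsilon^2d .$$

**Remark 1 (The lower bound needs a hypothesis).** If $\mu=\frac12(\delta_{-1}+\delta_1)$, then $b(0,t)=0$ by symmetry. The path $(1-2t)_+Z$ reaches $0$ with finite energy, although $\mathcal R(\delta_0)=\Gamma(0)=\infty$.

### 3.1 Entropic upper bound

In this subsection we prove Theorem 1. It is convenient to use a penalized form of $\mathcal R$:
$$G_s(\nu)=\inf_{\nu'}\Big\{\mathrm{KL}(\nu'\|\mu)+\frac{s^2}2W_2^2(\nu',\nu)\Big\},\qquad\mathcal G(\nu)=\int_0^\infty\frac{G_s(\nu)}{s^2}ds .$$

**Lemma 1 (Penalized form).** *We have $\mathcal R(\nu)\le\mathcal G(\nu)\le2\mathcal R(\nu)$.*

*Proof.* The function $f=\sqrt{2R_\nu}$ is nonincreasing and eventually zero, and
$$2G_s(\nu)/s^2=\inf_{r\ge0}\{f(r)^2/s^2+r^2\}.$$
Let $r_s=\inf\{r>0:f(r)\le sr\}$. Letting $r\downarrow r_s$ bounds the infimum by $2r_s^2$. Since $f(r)\ge sr_s$ for $r<r_s$, the infimum is at least $r_s^2$. Finally, Tonelli's theorem gives
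$$\int_0^\infty\frac{r_s^2}2ds=\int_0^\infty\!\!\int_0^\infty r\,\mathbf 1\{sr<f(r)\}\,ds\,dr=\mathcal R(\nu).\qquad\square$$

We record one consequence of the chain rule. Fix $s>0$ and $\nu'$ with $g:=\mathrm{KL}(\nu'\|\mu)+\frac{s^2}2W_2^2(\nu',\nu)<\infty$. Let $(\xi,\xi')$ be an optimal coupling of $(\nu,\nu')$, independent of $Z$. Put $W=Z+s\xi$ and $\rho_W=\mathrm{Law}(\xi'\mid W)$. Then
$$D(s)+\mathbb E\,\mathrm{KL}(\rho_W\|\mu_{s,W})=\mathrm{KL}\big(\mathrm{Law}(\xi',W)\,\|\,\mathrm{Law}(Y,Z+sY)\big)\le g. \tag{11}$$
The equality follows by conditioning on the second coordinate. The inequality follows by conditioning on the first and using convexity of relative entropy.

*Proof of Theorem 1.* The laws of $(1-t)Z+t\xi$ solve the continuity equation driven by the Flow Matching field $b^\nu$ of $\nu$. The integral of $|b^\nu|^2$ against these laws is at most $\mathbb E|\xi-Z|^2$. The superposition principle [1, Theorem 8.2.1] therefore gives a random absolutely continuous integral curve $X$ of $b^\nu$ with these marginals.

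In the coordinates (4), $U_s$ has the law of $Z+s\xi$, and $v_s=(m_s^\nu-m_s)(U_s)$. By (8), Tonelli's theorem, (11) and Lemma 1,
$$\mathcal E[X]=\frac12\int_0^\infty\mathbb E|v_s|^2ds=\frac12\int_0^\infty\frac{D(s)}{s^2}ds\le\frac12\mathcal G(\nu)\le\mathcal R(\nu).\qquad\square$$

### 3.2 Entropic lower bound

In this subsection we prove Theorem 2, so Assumption 1 is in force. Define
$$K_s(u)=\mathrm{KL}(\mu_{s,u}\|\mu),\qquad V_s(u)=\operatorname{Var}\mu_{s,u},\qquad Q_s(u)=\frac{K_s(u)}{s^2}+V_s(u).$$
Lemmas 2–4 bound the integral of $Q$ along an arbitrary controlled path. Lemma 5 shows that $Q$ controls the response of the drift to added noise. Lemma 6 uses such noise to turn energy into relative entropy.

#### 3.2.1 The posterior along a controlled path

**Lemma 2 (Variance costs entropy).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that every $s^2/2$-strongly log-concave measure $q$ satisfies*
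$$s^2\operatorname{Var}q\le\varepsilon\,\mathrm{KL}(q\|\mu)+C_\varepsilon N(s).$$

*Proof.* Assume $K:=\mathrm{KL}(q\|\mu)<\infty$. Let $\tau_1^2\ge\dots\ge\tau_d^2$ be the eigenvalues of $\operatorname{Cov}q$, and fix $k\ge1$ with $2k-1\le d$. By counting dimensions, there is a $k$-dimensional subspace on which the quadratic form of $\operatorname{Cov}q$ is at least $\tau_{2k-1}^2$ and that of $\Sigma$ is at most $\sigma_k^2$. Let $f$ and $p$ be the marginal densities of $\mu$ and $q$ on this subspace.

Integrating $\sqrt{f(y)f(y_0)}\le f(\frac{y+y_0}2)$ in $y$ and optimizing over $y_0$ gives $\int\sqrt f\le2^k\|f\|_\infty^{-1/2}$. Jensen's inequality and data processing give
$$2\log\int\sqrt f\ge2\int p\log\frac{\sqrt f}p=h(p)-\mathrm{KL}(p\|f)\ge h(p)-K .$$
Applying (6) to $p$, we obtain
$$k\log\frac{\tau_{2k-1}}{C_0}\le h(p)\le K+k\log4-\log\|f\|_\infty\le K+k\log\big(4\sqrt{2\pi e}\,\sigma_k\big).$$
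Thus $\tau_{2k-1}\le Ce^{K/k}\sigma_k$.

We have $s^2\operatorname{Var}q\le2\sum_ks^2\tau_{2k-1}^2$, and $s^2\tau_j^2\le2$ by (5). The indices $k\le\varepsilon K/4$ contribute at most $\varepsilon K$ in total. Every other index contributes at most $2\min(2,C^2e^{8/\varepsilon}s^2\sigma_k^2)$. $\square$

The next lemma uses the fact that the drift in (4) is a gradient.

**Lemma 3 (Pathwise energy inequality).** *Suppose that $\dot U_s=m_s(U_s)+v_s$ with $v\in L^2$, that $U_0=z$, and that $U_s/s\to x$. Then*
$$\int_0^\infty\big(|\dot U_s-x|^2+Q_s(U_s)\big)ds\le\int_0^\infty|v_s|^2ds+2\langle z,x\rangle+Cw .$$

*Proof.* Let
$$\phi_s(u)=\frac1s\log\int e^{s\langle u,y\rangle-s^2|y|^2/2}\mu(dy).$$
Jensen's inequality and completion of the square give
$$-\frac s2\mathbb E|Y|^2\le\phi_s(u)\le\frac{|u|^2}{2s}. \tag{12}$$
We have $K_s=s\langle u,m_s\rangle-\frac{s^2}2(|m_s|^2+V_s)-s\phi_s$. Differentiating $\phi$ therefore yields
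$$\nabla\phi_s=m_s,\qquad\partial_s\phi_s+\tfrac12|m_s|^2=K_s/s^2-\tfrac12V_s .$$
Expanding $|v_s|^2=|\dot U_s-m_s(U_s)|^2$, we obtain the identity
$$|v_s|^2=|\dot U_s|^2+\frac{2K_s(U_s)}{s^2}-V_s(U_s)-2\frac d{ds}\phi_s(U_s).$$
Lemma 2 with $\varepsilon=1/2$ shows that $2K_s/s^2-V_s\ge Q_s-CN(s)/s^2$. Integrate over $[\delta,S]$, use (3) and (12), and let $\delta\downarrow0$:
$$\int_0^S\big(|\dot U_s|^2+Q_s(U_s)\big)ds\le\int_0^\infty|v_s|^2ds+\frac{|U_S|^2}S+Cw .$$
With $x_S=(U_S-z)/S$, we have
$$\int_0^S|\dot U_s|^2ds-\frac{|U_S|^2}S=\int_0^S|\dot U_s-x_S|^2ds-2\langle z,x_S\rangle-\frac{|z|^2}S .$$
Since $x_S\to x$, Fatou's lemma completes the proof. $\square$

It remains to bound the boundary term $\langle z,x\rangle$ in expectation.

**Lemma 4 (Correlation with the initial noise).** *For every coupling of $\zeta\sim\gamma$ and $\xi\sim\nu$,*
$$\mathbb E\langle\zeta,\xi\rangle\le C\big(\mathcal G(\nu)+w\big).$$

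*Proof.* By (7),
$$A:=\int_0^\infty\mathrm{mmse}(s)\,ds=\int_0^\infty\frac{i(s)}{s^2}ds .$$
This is finite because $\mathrm{mmse}(s)\le\min(\mathbb E|\xi|^2,d/s^2)$.

*Step 1: $\mathbb E\langle\zeta,\xi\rangle\le4A$.* Let $B$ be a Brownian motion independent of $(\zeta,\xi)$. For $k\in\mathbb Z$, let $\mathcal F_k$ be generated by $(\theta\xi+B_\theta)_{\theta\le4^k}$, and put $\xi_k=\mathbb E[\xi\mid\mathcal F_k]$. In $L^2$, this martingale tends to $\xi$ as $k\to\infty$ and to $\mathbb E\xi$ as $k\to-\infty$.

The last observation is sufficient for $\xi$. Hence $\mathbb E|\xi_{k+1}-\xi_k|^2\le\mathrm{mmse}(2^k)$. By (5) for $\gamma$ and data processing,
$$\mathbb E\big|\mathbb E[\zeta\mid\mathcal F_{k+1}]\big|^2\le2I(\zeta;\mathcal F_{k+1})\le2i(2^{k+1}).$$
Monotonicity of $i$ and $\mathrm{mmse}$ gives $\sum_k2^{-k}i(2^{k+1})\le4A$ and $\sum_k2^k\mathrm{mmse}(2^k)\le2A$. Two applications of Cauchy–Schwarz now give
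$$\mathbb E\langle\zeta,\xi\rangle=\sum_k\mathbb E\langle\zeta,\xi_{k+1}-\xi_k\rangle\le\sum_k\sqrt{2\,i(2^{k+1})\,\mathrm{mmse}(2^k)}\le4A .$$

*Step 2: $A\le C(\mathcal G(\nu)+w)$.* Fix $s$ and $\nu'$, and use the notation of (11). Write $\rho=\rho_W$ and $q=\mu_{s,W}$. Since $\xi'\to\xi\to W$ is a Markov chain,
$$\mathbb E\,\mathrm{KL}(\rho\|q)\le g,\qquad\mathbb E\,\mathrm{KL}(\rho\|\mu)=I(\xi';W)+\mathrm{KL}(\nu'\|\mu)\le i(s)+g. \tag{13}$$
Let $\varepsilon=1/32$ and $q'=e^{\ell}\mu^\varepsilon q^{1-\varepsilon}$, where $e^\ell$ normalizes the density. This measure is $s^2/2$-strongly log-concave. For every probability measure $p$,
$$\varepsilon\,\mathrm{KL}(p\|\mu)+(1-\varepsilon)\mathrm{KL}(p\|q)=\mathrm{KL}(p\|q')+\ell .$$
Taking $p=q'$ shows that $\ell\ge\varepsilon\,\mathrm{KL}(q'\|\mu)$. Taking $p=\rho$ then gives
$$\mathrm{KL}(\rho\|q')+\varepsilon\,\mathrm{KL}(q'\|\mu)\le\varepsilon\,\mathrm{KL}(\rho\|\mu)+\mathrm{KL}(\rho\|q).$$
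By Lemma 2 and (5),
$$\begin{aligned}s^2\operatorname{Var}\rho&\le2s^2\operatorname{Var}q'+2s^2W_2^2(\rho,q')\\&\le2\varepsilon\,\mathrm{KL}(q'\|\mu)+CN(s)+8\,\mathrm{KL}(\rho\|q')\\&\le8\varepsilon\,\mathrm{KL}(\rho\|\mu)+8\,\mathrm{KL}(\rho\|q)+CN(s).\end{aligned}$$
Estimating $\xi$ by $\mathbb E[\xi'\mid W]$ and using (13), we find
$$s^2\mathrm{mmse}(s)\le4g+2s^2\,\mathbb E\operatorname{Var}\rho\le\tfrac12i(s)+C\big(g+N(s)\big).$$
Minimize over $\nu'$, divide by $s^2$, and integrate. The result is $A\le A/2+C(\mathcal G(\nu)+w)$, and $A$ is finite. $\square$

#### 3.2.2 From energy to relative entropy

For $\eta\ge0$, define $m_s^\eta(u)=\mathbb E[\,Y\mid\sqrt{1+\eta}\,Z+sY=u\,]$.

**Lemma 5 (Response to added noise).** *For $s>0$, $u\in\mathbb R^d$, $0\le\eta\le1/2$ and $\zeta\sim\gamma$,*
$$\mathbb E\big|m_s^\eta(u+\sqrt\eta\,\zeta)-m_s(u)\big|^2\le2\eta\,Q_s(u).$$

*Proof.* Write $q=\mu_{s,u}$, $m=m_s(u)$ and $\alpha=1/(1+\eta)$. The vector $\tilde m=m_s^\eta(u+\sqrt\eta\zeta)$ is the mean of the $\alpha s^2$-strongly log-concave measure
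$$\tilde q=\frac1{\mathcal Z}\Big(\frac{dq}{d\mu}\,e^{s\sqrt\eta\langle\zeta,y-m\rangle}\Big)^\alpha\mu .$$
Put $\Lambda(\zeta)=\log\int e^{s\sqrt\eta\langle\zeta,y-m\rangle}dq$. Jensen's inequality gives $\log\mathcal Z\le\alpha\Lambda(\zeta)$. Also, $\mathrm{KL}(q\|\tilde q)=(1-\alpha)K_s(u)+\log\mathcal Z$. Hence (5) implies
$$|\tilde m-m|^2\le\frac2{s^2}\big(\eta K_s(u)+\Lambda(\zeta)\big).$$
By Jensen's inequality and the Gibbs variational formula,
$$\mathbb E\Lambda(\zeta)\le\log\int e^{\eta s^2|y-m|^2/2}dq=\sup_\rho\Big\{\frac{\eta s^2}2\int|y-m|^2d\rho-\mathrm{KL}(\rho\|q)\Big\}.$$
By (5), $\int|y-m|^2d\rho\le2V_s(u)+4\,\mathrm{KL}(\rho\|q)/s^2$. Since $\eta\le1/2$, the supremum is at most $\eta s^2V_s(u)$. $\square$

**Lemma 6 (Randomization).** *Let $X$ be a controlled path with terminal law $\nu\in\mathcal P_2$, and put $\mathcal Q=\mathbb E\int_0^\infty Q_s(U_s)ds$. For $0<\eta\le1/2$,*
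$$\mathcal G(\nu)\le16\Big(\frac{\mathcal E[X]}{\sqrt\eta}+\sqrt\eta\,\mathcal Q\Big).$$

*Proof.* Assume the right side is finite. Define $\beta\ge0$ by $\beta(s)^2=2\mathbb E|v_s|^2+4\eta\,\mathbb EQ_s(U_s)$, so that
$$\|\beta\|_{L^2}^2=4\big(\mathcal E[X]+\eta\mathcal Q\big).$$
For each $S>0$ we construct a law $\nu_S$ with
$$\mathrm{KL}(\nu_S\|\mu)\le F(S):=\frac1\eta\int_0^S\sqrt{sS}\,\beta(s)^2ds,\qquad W_2(\nu_S,\nu)\le L(S):=\int_S^\infty\frac{\beta(s)}sds. \tag{14}$$
Control applied before time $S$ will be paid for in entropy, and later control in displacement.

*Step 1: a noisy sampler for $\mu$.* Let $\eta_s=\eta\min(1,\sqrt{s/S})$ and $\tilde m_s=m_s^{\eta_s}$. Let $M_s=B_{\eta_s}$, where $B$ is a Brownian motion independent of everything else.

The Jacobian $\nabla\tilde m_s$ is $s/(1+\eta_s)$ times the covariance of an $s^2/(1+\eta_s)$-strongly log-concave measure. By (5), $\tilde m_s$ is $1/s$-Lipschitz. Since $\mu$ has an exponential moment, $\tilde m$ and $\nabla\tilde m$ are also jointly continuous on $[0,\infty)\times\mathbb R^d$. For every $z$ and every continuous $\omega$ with $\omega_0=0$, consider
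$$u_s=z+\int_0^s\tilde m_r(u_r)\,dr+\omega_s .$$
Continuity of $\tilde m$ and $\nabla\tilde m$ gives a unique solution near $s=0$, and the Lipschitz bound extends it to all times. Denote this measurable solution map by $T(z,\omega)$.

The process $W_s=Z+sY+M_s$ has drift $Y$, and $\mathbb E[Y\mid W_s]=\tilde m_s(W_s)$. By the mimicking theorem and uniqueness, $T(Z,M)_s$ has the law of $W_s$ for every $s$.

*Step 2: entropy.* Set
$$e_s=\dot U_s-\tilde m_s(U_s+M_s)=v_s+m_s(U_s)-\tilde m_s(U_s+M_s).$$
Lemma 5 gives $\mathbb E|e_s|^2\le\beta(s)^2$. Define
$$\widehat U=T\Big(U_0,\;M+\int_0^{\,\cdot\wedge S}e_r\,dr\Big).$$
By uniqueness, $\widehat U=U+M$ on $[0,S]$.

Given the whole path $U$, the process $e$ is adapted to $M$. Apply Föllmer's inequality conditionally on $U$, after the time change $s\mapsto\eta_s$. Convexity of relative entropy and data processing through $T$ then give, for every $s$,
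$$\mathrm{KL}\big(\mathrm{Law}(\widehat U_s)\,\|\,\mathrm{Law}(W_s)\big)\le\frac12\int_0^S\frac{\mathbb E|e_r|^2}{\dot\eta_r}dr\le F(S). \tag{15}$$
Here we used $U_0\sim\gamma$ and $\dot\eta_r=\eta/(2\sqrt{rS})$.

*Step 3: displacement.* For $s\ge S$, let $\Delta_s=\widehat U_s-U_s-M_S$. Then $\Delta_S=0$ and
$$\dot\Delta_s=\tilde m_s(\widehat U_s)-\tilde m_s(U_s+M_S)-e_s .$$
Thus $|\dot\Delta_s|\le|\Delta_s|/s+|e_s|$, which implies $|\Delta_s|/s\le\int_S^s|e_r|\,dr/r$. Minkowski's inequality gives $\mathbb E|\Delta_s/s|^2\le L(S)^2$.

Along some sequence $s\to\infty$, the pairs $(X_1,\Delta_s/s)$ converge in law to a pair $(\xi,\Delta)$ with $\xi\sim\nu$ and $\mathbb E|\Delta|^2\le L(S)^2$. Let $\nu_S=\mathrm{Law}(\xi+\Delta)$. Along the same sequence, the laws of $\widehat U_s/s$ and $W_s/s$ converge to $\nu_S$ and $\mu$. Relative entropy is jointly lower semicontinuous, so (15) yields (14).

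*Step 4: integration over scales.* Tonelli's theorem and Hardy's inequality give, respectively,
$$\int_0^\infty\frac{F(S)}{S^2}dS=\frac2\eta\|\beta\|_{L^2}^2,\qquad\int_0^\infty L(S)^2dS\le4\|\beta\|_{L^2}^2 .$$
Use $\nu_S$ with $S=\sqrt\eta\,s$ as a competitor in $G_s(\nu)$. Then
$$\mathcal G(\nu)\le\sqrt\eta\int_0^\infty\frac{F(S)}{S^2}dS+\frac1{2\sqrt\eta}\int_0^\infty L(S)^2dS\le\frac4{\sqrt\eta}\|\beta\|_{L^2}^2.\qquad\square$$

*Proof of Theorem 2.* Let $X$ have finite energy and terminal law $\nu$, and write $\mathcal G=\mathcal G(\nu)$. Lemma 3 gives
$$\mathcal Q\le2\mathcal E[X]+2\mathbb E\langle X_0,X_1\rangle+Cw<\infty .$$
Lemma 6 then shows that $\mathcal G<\infty$. We may assume $\mathcal G>0$.

By Lemma 4, $\mathcal Q\le2\mathcal E[X]+C_1(\mathcal G+w)$ for a universal $C_1\ge1$. Substituting into Lemma 6 gives, for $0<\eta\le1/2$,
$$\mathcal G\le\frac{32\,\mathcal E[X]}{\sqrt\eta}+16C_1\sqrt\eta\,(\mathcal G+w).$$
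Choose $\sqrt\eta=\mathcal G/(32C_1(\mathcal G+w))$. The last term becomes $\mathcal G/2$, so
$$\mathcal E[X]\ge c\,\frac{\mathcal G^2}{\mathcal G+w}. \tag{16}$$
Take the infimum over $X$ and use $\mathcal R\le\mathcal G$. $\square$

### 3.3 The majorizing-measure formula

In this subsection we prove Theorem 3. We first show that $\mathcal G$ is large for any law concentrated on a subspace of small dimension.

**Lemma 7 (Laws on affine subspaces).** *Under Assumption 1, if $\nu$ is concentrated on an affine subspace of dimension $n\ge0$, then $\mathcal G(\nu)\ge c\sum_{i>n}\sigma_i$.*

*Proof.* Fix $s$, let $k=k(s)=\#\{i>n:\sigma_i\ge1/s\}$, and suppose $k\ge1$. The span of the first $n+k$ eigenvectors of $\Sigma$ contains a $k$-dimensional subspace orthogonal to the given one. On it, the marginal of $\nu$ is a point mass $\delta_p$. By (6), the marginal density $f$ of $\mu$ is at most $(C_0s)^k$.

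Let $\kappa=e\sqrt{2\pi}\,C_0$. Projection decreases both relative entropy and $W_2$, so the Gibbs variational formula gives
$$\kappa^2G_s(\nu)\ge G_{\kappa s}(\nu)\ge-\log\int e^{-\kappa^2s^2|y-p|^2/2}f(y)\,dy\ge k .$$
Finally, $\int_0^\infty k(s)s^{-2}ds=\sum_{i>n}\sigma_i$. $\square$

*Proof of Theorem 3.* We first show that $\mathcal R(\delta_x)\asymp\Gamma(x)$. Let $p(r)=\mu(B(x,r))$. Conditioning $\mu$ on $B(x,r)$ gives $R_{\delta_x}(r)\le\log(1/p(r))$. Hence $\mathcal R(\delta_x)\le\sqrt2\,\Gamma(x)$.

For the converse, choose $r_*$ with $p(r_*)=3/4$, and let $0<r\le r_*$. If $W_2(\nu',\delta_x)\le r/4$, then $\nu'(B(x,r))\ge15/16$ by Markov's inequality. By data processing,
$$R_{\delta_x}(r/4)\ge\mathrm{KL}\big(\mathrm{Ber}(\tfrac{15}{16})\,\|\,\mathrm{Ber}(p(r))\big)\ge c\log\frac1{p(r)} .$$
The last step holds because the ratio of this divergence to $\log(1/p)$ is positive and continuous on $(0,3/4]$, with limit $15/16$ at zero. The part of $\Gamma(x)$ over $[0,r_*]$ is therefore at most $C\mathcal R(\delta_x)$. That part is also at least $r_*\sqrt{\log(4/3)}$, while Borell's lemma bounds the remaining part by $Cr_*$. Together with Lemmas 1 and 7, this proves
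$$\Gamma(x)\asymp\mathcal R(\delta_x)\asymp\mathcal G(\delta_x)\gtrsim w. \tag{17}$$
Part 1 now follows from Theorems 1 and 2.

For part 2, draw $\xi\sim\nu$ independently of $Z$ and follow the segment from $Z$ to $\xi$. This gives $\mathcal E(\nu)\le\sqrt2\int\Gamma\,d\nu$, and (17) gives $w\lesssim\int\Gamma\,d\nu$.

Conversely, let $X$ have finite energy and terminal law $\nu$. Using $\mu_{s,U_s}$ as a competitor gives, pathwise,
$$\frac{G_s(\delta_{X_1})}{s^2}\le Q_s(U_s)+\frac12|m_s(U_s)-X_1|^2\le Q_s(U_s)+|\dot U_s-X_1|^2+|v_s|^2 .$$
Integrate in $s$ and take expectations. By (17), Lemmas 3 and 4, and (16),
$$\int\Gamma\,d\nu\lesssim\mathcal E[X]+\mathcal G(\nu)+w\lesssim\mathcal E[X]+w .$$
This proves part 2. Since $\mathcal E(\mu)=0$, it gives $\int\Gamma\,d\mu\asymp w$. Part 3 follows from part 1 and (17). $\square$

### 3.4 The Gaussian model and sharpness

*Proof of Proposition 1.* The dynamics decouple in an eigenbasis of $\Sigma$. In a coordinate of variance $\sigma^2$, we have $m_s(u)=s\sigma^2u/(1+s^2\sigma^2)$. Solving (4) from $z$ to $x$ gives
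$$x-\sigma z=\int_0^\infty\frac{\sigma\,v_s}{\sqrt{1+s^2\sigma^2}}\,ds .$$
The kernel has squared $L^2$ norm $\pi\sigma/2$, so the least energy is $(x-\sigma z)^2/(\pi\sigma)$. Summing over coordinates and optimizing the coupling proves (10).

Now let $\mu=\gamma$, so that $w=d$ and $\mathcal E(\nu)=W_2^2(\gamma,\nu)/\pi$. Let $\nu_1$ be the translate of $\gamma$ by a vector of length $\sqrt{\varepsilon d}$. Intermediate translates and (5) give $\sqrt{2R_{\nu_1}(r)}=(\sqrt{\varepsilon d}-r)_+$. Hence $\mathcal R(\nu_1)=\varepsilon d/2$ and $\mathcal E(\nu_1)=\varepsilon d/\pi$.

Let $\nu_2$ be the law of $Z$ rounded to the nearest point of $\varepsilon\mathbb Z^d$. Then $\mathcal E(\nu_2)\le\varepsilon^2d/(4\pi)$. Put $\psi(y)=\sum_i\cos(2\pi y_i/\varepsilon)$. If $W_2(\nu',\nu_2)\le\varepsilon\sqrt d/9$, then
$$\int\psi\,d\nu'\ge d-\frac{2\pi^2d}{81}\ge\frac{3d}4,\qquad\int\psi\,d\gamma=de^{-2\pi^2/\varepsilon^2}\le\frac d4 .$$
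Hoeffding's lemma and the Gibbs variational formula bound the difference of these integrals by $\sqrt{2d\,\mathrm{KL}(\nu'\|\gamma)}$. It follows that $\mathcal R(\nu_2)\ge\varepsilon d/18$. Theorem 2 supplies the matching estimates $\mathcal R(\nu_2)\lesssim\varepsilon d$ and $\mathcal E(\nu_2)\gtrsim\varepsilon^2d$. $\square$

## 4 Representative applications

Assumption 1 holds throughout this section.

### 4.1 General penalties: the optimal value

We allow the penalty to be infinite, so that hard constraints are included. The infimum in (1) is taken over the paths of Definition 1.

**Proposition 2 (Optimal value).** *Let $H:\mathbb R^d\to[0,\infty]$ be Borel and let $\lambda_t\equiv\lambda>0$. Then*
$$\mathcal J+\lambda w\asymp\inf_x\{H(x)+\lambda\Gamma(x)\}.$$
*In particular, the least energy $\mathcal E(\mathcal M)$ needed to end in a Borel set $\mathcal M$ satisfies $\mathcal E(\mathcal M)+w\asymp\inf_{\mathcal M}\Gamma$.*

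*Proof.* We first reduce to terminal laws in $\mathcal P_2$. Let $X$ have finite total cost. Lemma 3 and the pathwise estimate in the proof of Theorem 3 show that $\Gamma(X_1)<\infty$ almost surely. So there is a point $x_0$ with $H(x_0)+\Gamma(x_0)<\infty$.

On the event $\{|X_1|>n\}$, replace $X$ by the segment from $X_0$ to $x_0$. By dominated convergence, the cost tends to that of $X$ as $n\to\infty$. Therefore
$$\mathcal J=\inf_{\nu\in\mathcal P_2}\Big\{\int H\,d\nu+\lambda\mathcal E(\nu)\Big\}.$$
Part 2 of Theorem 3 finishes the proof. $\square$

**Remark 2 (Exponential tails).** For product data the drift acts coordinatewise, so $\mathcal E(\delta_x)$ is a sum over coordinates. The one-dimensional Laplace law has $\Gamma(x)\asymp1+|x|^{3/2}$. For its $d$-fold product,
$$\mathcal E(\delta_x)\asymp d+\sum_i|x_i|^{3/2}.$$
Thus no positive multiple of $W_2^2(\mu,\nu)$ bounds the energy from below for these data.

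### 4.2 Linear constraints: removing the additive term

**Proposition 3 (Linear constraints of large codimension).** *Let $\mathcal M$ be an affine subspace of dimension $n$, and suppose that $\sum_{i>n}\sigma_i\ge\theta w$ for some $\theta\in(0,1]$. Then*
$$c\,\theta^2\inf_{\mathcal M}\Gamma\le\mathcal E(\mathcal M)\le\sqrt2\inf_{\mathcal M}\Gamma .$$

*Proof.* Segments give the upper bound. Lemma 7, (16) and the reduction above give $\mathcal E(\mathcal M)\ge c\theta^2w$. Proposition 2 then yields $\inf_{\mathcal M}\Gamma\lesssim\theta^{-2}\mathcal E(\mathcal M)$. $\square$

For isotropic data and $d/2$ independent linear constraints, one may take $\theta=1/2$. Sending every sample to one well-chosen feasible point is then optimal up to a universal factor. Consequently, a constant-factor guarantee on the energy does not exclude complete loss of sample diversity. For constraints of small codimension, we do not remove the additive term $w$.

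### 4.3 Guidance schemes: a fidelity bound

The output of a deterministic controlled sampler can be singular with respect to $\mu$ at arbitrarily small energy, as $\nu_2$ in Proposition 1 shows. A bound on relative entropy becomes possible once a small displacement is allowed.

**Proposition 4 (Fidelity from energy).** *Let a controlled path have energy $E$ and terminal law $\nu\in\mathcal P_2$. For every $r>0$,*
$$\inf\{\mathrm{KL}(\nu'\|\mu):W_2(\nu',\nu)\le r\}\le\frac{C\,E\,(E+w)}{r^2}.$$

*Proof.* Since $R_\nu$ is nonincreasing, $r\sqrt{2R_\nu(r)}\le\mathcal R(\nu)$. Apply (9). $\square$

The control need not be optimal. The bound therefore applies to the continuous-time gradient, Gauss–Newton and TOCFlow schemes of [9] with the exact reference field. Its right side involves only the displacement $r$, the energy spent and the covariance of the data.

## References

1. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
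2. A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
3. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
4. S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.
5. G. Brunick, S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23, 2013.
6. S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu, A. Salim. The probability flow ODE is provably fast. arXiv:2305.11798.
7. S. Chewi, K. Eichinger, A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383.
8. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
9. W. Gao, M. Li, Q. Li. Terminally constrained flow-based generative models from an optimal control perspective. arXiv:2601.09474.
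10. A. Giannopoulos, M. Pafis. Wet-part doubling for log-concave probability measures. arXiv:2611.29020.
11. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.
12. J. Y. Huang, J. Lin, S. Shah, K. Nair, N. M. Boffi. How to guide your flow: few-step alignment via flow map reward guidance. arXiv:2604.27147.
13. B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025. arXiv:2412.15044.
14. C. Kolloff et al. Minimum-excess-work guidance. arXiv:2505.13375.
15. J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
16. J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
17. A. Stéphanovitch. Lipschitz regularity in Flow Matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.
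18. M. Talagrand. Regularity of Gaussian processes. *Acta Math.* 159, 1987.
19. S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56, 2010.
20. L. Wang et al. Training free guided flow matching with optimal control. arXiv:2410.18070.
21. I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
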